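# The Bayesian posterior resolves a star into a balanced tree

Claude

*Autonomous unpublished manuscript*

Keywords: phylogenetic trees, Bayesian statistics, star trees, tree shape, Huffman codes

Running head: The shape of a star

## Abstract

For three taxa the star paradox is an effect of sampling noise, and it vanishes if the site patterns occur in exactly their expected proportions. With more taxa the resolved trees have different shapes, and we ask which shapes the posterior prefers. We prove that, under the standard clock priors, it concentrates on trees that are nearly as balanced as a binary tree can be, with or without noise. Once the sequence length $n$ exceeds a power of the number of taxa, this holds for groups of up to $\log n$ taxa. For exponentially long sequences it holds for the whole tree. If the star has short unequal edges, the posterior concentrates on optimal prefix codes, and long branch attraction appears as the first step of Huffman's algorithm.

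## 1 Introduction

A Bayesian analysis of sequences from a star tree can give strong support to a resolved tree (Lewis, Holder and Holsinger 2005; Yang and Rannala 2005). Kolaczkowski and Thornton (2006) examined *ideal* data, in which each site pattern has exactly its expected frequency, and found that the resolutions were then supported equally. Steel and Matsen (2007) proved, for three taxa, that sampling noise keeps the paradox alive however long the sequences are. Yang (2007) and Susko (2008) found limiting distributions. Falconnet (2009) enlarged the class of priors, and Yang and Zhu (2018) treated misspecified models.

On three taxa, equal support from ideal data is forced by symmetry. On many taxa, symmetry only forces equal support for trees of the same shape. So what shape does the posterior give to a star?

The closest earlier work concerns stars with unequal edges, for which the posterior tends to put long edges together (Susko 2008; Kolaczkowski and Thornton 2009). Susko (2015) extended this to more taxa and derived corrections. The bias arises because the topologies have different Fisher information, and our results rest on the same mechanism. That work fixes the number of taxa and lets the sequence length grow. To our knowledge, the favoured trees have not been identified in general, nor has the posterior been shown to concentrate on particular shapes for a symmetric star. The influence of reconstruction methods on shape has been studied by simulation and on published trees (Huelsenbeck and Kirkpatrick 1996; Holton, Wilkinson and Pisani 2014).

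We show that the posterior becomes almost certain that the tree is extremely balanced. On three taxa the paradox occurs with a probability that may be small, and it needs noise. The paradox for shape occurs with probability tending to one as the number of taxa grows, and it also occurs for ideal data. We prove it for finite sequences of polynomial length.

## 2 Analysis of the star paradox for many taxa

Let $T$ be a rooted binary tree on $m$ taxa with a molecular clock. Its parameter vector $\theta$ consists of the height $h$ and the length $s_A$ of the edge above each clade $A$, where $2\le |A|<m$. There are $d=m-1$ parameters, and the edge leading to taxon $i$ has length $h-\sum_{A\ni i}s_A$.

Sites evolve under the two-state symmetric process, with states $\pm1$ and substitution rate 1. Write $p_\theta$ for the resulting distribution on $\{\pm1\}^m$, and $q$ for the distribution on the star with edge length $t>0$. We measure distance from the star by
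$$\Delta(\theta)=|h-t|+\sum_A s_A .$$

The data are the frequencies $\hat p$ in $n$ sites. They are *sampled* if the sites are drawn independently from $q$, and *ideal* if $\hat p=q$. For a joint prior density $\pi(T,\theta)$, put
$$R(T,\theta)=\prod_x\left(\frac{p_\theta(x)}{q(x)}\right)^{n\hat p(x)},\qquad W(T)=\int R(T,\theta)\,\pi(T,\theta)\,d\theta .$$
The posterior probability of $T$ is proportional to $W(T)$.

We call the prior *$K$-flat* if there is a number $\kappa\ge e^{-Km^2}$ such that
$$K^{-m}\kappa\le\pi(T,\theta)\le K^m\kappa\qquad\text{for all $T$ and all $\theta$ with }\Delta(\theta)\le m^{-2}.$$
With fixed rate parameters, each of the following is $K$-flat for some $K$ independent of $m$:

- the Yule prior;
- Kingman's coalescent;
- uniform topologies, with independent exponential lengths for the internal edges and for the shortest pendant edge.

Indeed, in each case $\log\pi$ has the same value $O(m^2)$ at the star for all $T$, and it changes by $O(m^2\Delta)$ nearby.

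To measure shape, suppress the root of $T$ and let $|e|$ be the number of taxa on the smaller side of an internal edge $e$. Define
$$S_L(T)=\sum_e\min(|e|,L).$$
The mean number of edges between a leaf and the centroid of $T$ is $1+S_m(T)/m$. Thus $S_m$ is an unrooted form of Sackin's (1972) index, and $S_L$ measures imbalance among groups of up to $L$ taxa. Logarithms are natural unless marked otherwise.

**Theorem 2.1.** *Fix $t>0$ and $K>1$. There are constants $C,c>0$ with the following property. Let $m\ge C$, $n\ge m^C$ and $L=\min(m,\log n)$. Every binary tree satisfies $S_L(T)\ge m\log_2L-Cm$. For every $K$-flat prior, the inequality*
$$\mathbb P\big(S_L(T)\le m\log_2L+Cm\ \big|\ \text{data}\big)\ge 1-e^{-m}$$
*holds for ideal data, and it holds for sampled data with probability at least $1-e^{-cm/\log m}$.*

So the posterior attains the least possible imbalance, up to a constant per taxon. The priors do not. A Yule tree has on average $2m/(a(a+1))$ clades of size $a<m$ (Rosenberg 2006), so its mean value of $S_L$ is $2m\log L+O(m)$, or about $1.39\,m\log_2L$.

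When $n\ge e^m$, the theorem bounds the mean number of edges between two leaves by $2\log_2m+O(1)$, which is about $2.89\log m$. The prior mean is asymptotic to $4\log m$ for Yule trees (Steel and McKenzie 2001), and to $\sqrt{\pi m}$ for uniform trees (Steel and Penny 1993).

The idea of the proof is that an edge above $a$ taxa can be detected once its length exceeds about $n^{-1/2}e^{-\beta a}$, for a constant $\beta$. The weight of a tree is roughly the product of these lengths, so large clades are costly. Noise enlarges the typical factor by $\sqrt{\log m}$, and we must obtain this enlargement in both the upper and the lower bound.

*Proof of Theorem 2.1.* Put
$$\omega=e^{-2t},\qquad M=\frac{1+\omega}{1-\omega},\qquad v=\frac{4\omega^2}{1-\omega^2},\qquad \beta=\tfrac12\log(1+v).$$
Fix $\epsilon\in(0,\frac14]$ with $\epsilon\log M\le\min(\frac1{40},\frac{\omega^2}{32})$, and let $\ell=\lfloor\epsilon L\rfloor$. By taking the constant in the theorem large, we may assume that $m$ is large and that
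$$m^4\le n^{1/40},\qquad M^\ell\le\min\big(n^{1/40},e^{\omega^2m/32}\big),\qquad \ell\ge\max\big(\epsilon L/2,\ 20\omega^{-2}\log m\big).\tag{1}$$
From now on $C$ and $c$ denote positive constants that depend only on $t$ and $K$, and that may change between occurrences.

Call an edge of the unrooted tree *large* if both of its sides have more than $\ell$ taxa, and let $k=k(T)$ be the number of large edges. Let $\mathcal A=\mathcal A(T)$ be the family of sides of edges that have between $2$ and $\ell$ taxa. Put $N=N(T)=\sum_{A\in\mathcal A}|A|$. The following lemma and claims are proved in the Appendix.

**Lemma 2.2.** *Every binary tree satisfies $N\ge m\log_2\frac{m}{k+3}$.*

Let $\lambda=\log m$ for sampled data and $\lambda=1$ for ideal data. For ideal data, the probabilities and expectations below are trivial.

*Claim (i).* There is an event $\mathcal E$ of probability at least $1-e^{-m}$ such that, for every $T$,
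$$\mathbb E[1_{\mathcal E}W(T)]\le \kappa\, C^m(\lambda/n)^{d/2}e^{-\beta N-\omega^2k\ell/8}+\pi(T)e^{-n^{1/10}},$$
where $\pi(T)$ is the prior probability of $T$.

*Claim (ii).* With probability at least $1-2e^{-cm/\log m}$,
$$\sum_TW(T)\ge W_0:=\kappa\, C^{-m}\,m!\,(\lambda/n)^{d/2}e^{-\beta m\log_2L}.$$

Put $X=N-m\log_2L$ and $z=(k+3)L/m$. Lemma 2.2 gives $X\ge-m\log_2z$, and also $kL\ge m(z-3)$. Hence, for fixed $\alpha\ge0$ and $\alpha'>0$,
$$\alpha X+\alpha'kL\ge m\inf_{z>0}\big(\alpha'(z-3)-\alpha\log_2z\big)\ge-Cm.\tag{2}$$
Now $N+\epsilon kL/2\le S_L\le N+kL$. The left inequality and (2) give the asserted lower bound for every tree. The right inequality and (2), with $c_1=\min(\beta,\epsilon\omega^2/32)$, give
$$\beta X+\omega^2k\ell/8\ge c_1(X+kL)-Cm\ge c_1(S_L-m\log_2L)-Cm .$$

Let $\mathcal B$ be the set of trees with $S_L>m\log_2L+C_1m$. There are $(2m-3)!!\le2^mm!$ rooted trees in all, so Claim (i) yields
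$$\mathbb E\Big[1_{\mathcal E}\sum_{T\in\mathcal B}W(T)\Big]\le W_0\,C^me^{-c_1C_1m}+e^{-n^{1/10}}.$$
For a large constant $C_1$, the first term is at most $W_0e^{-3m}$. So is the second, by (1) and the bound $W_0\ge e^{-Km^2-Cm\log n}$. Markov's inequality now shows that $\sum_{T\in\mathcal B}W(T)\le W_0e^{-m}$, except with probability $e^{-m}+2e^{-2m}$. Together with Claim (ii), this proves the theorem. $\square$

If the edges of the star are short, the favoured trees can be identified exactly for every $m$. Here we drop the clock, so that the edges may be unequal. Given weights $w_1,\dots,w_m>0$, write $w(A)=\sum_{i\in A}w_i$ and define
$$S^w(T)=\sum_{A|A^c}\min\big(w(A),w(A^c)\big),$$
where the sum is over the internal edges of the unrooted tree $T$.

**Theorem 2.3.** *Fix $m\ge4$ and the weights $w_i$. Consider a prior on unrooted binary trees under which each topology has positive probability and an edge length density that is bounded, continuous and positive on $[0,\infty)^{2m-3}$. Let the data come from the star whose $i$th edge has length $\tau^{w_i}$, and let $\delta>0$.*

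*If $\tau$ is small enough, then for all sufficiently large $n$ the trees that minimize $S^w$ have total posterior probability above $1-\delta$. This holds for ideal data, and with probability at least $1-\delta$ for sampled data.*

The proof is in the Appendix. Note that $S^w(T)$ is the minimum, over internal vertices $u$, of $\sum_iw_i(\operatorname{dist}(u,i)-1)$. The minimizers are therefore the optimal prefix codes with three choices for the first symbol and two for each later symbol. Huffman's (1952) rule produces one of them: join the two lightest groups repeatedly until three remain.

Light taxa are those with long edges, so on four taxa we recover long branch attraction. On six taxa with equal edges, the posterior concentrates on the 15 trees with three cherries, and it rejects the other 90.

### 2.1 Concluding remarks

When the internal edges of a tree are unresolved, a balanced posterior shape need not say anything about how the taxa diversified. Replacing uniform topologies by the Yule or coalescent prior does not remove the effect.

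We have treated only the two-state model, and the constants in Theorem 2.1 are far from optimal. For subexponential $n$, the theorem does not describe how groups of more than $\log n$ taxa are arranged. It would be interesting to know whether the posterior on these larger scales resembles a uniform random tree.

## References

Falconnet M. 2009. Priors for the Bayesian star paradox. arXiv:0911.0733.

Freedman DA. 1975. On tail probabilities for martingales. Ann. Probab. 3: 100–118.

Frieze AM. 1990. On the independence number of random graphs. Discrete Math. 81: 171–175.

Ghosal S, Ghosh JK, van der Vaart AW. 2000. Convergence rates of posterior distributions. Ann. Statist. 28: 500–531.

Holton TA, Wilkinson M, Pisani D. 2014. The shape of modern tree reconstruction methods. Syst. Biol. 63: 436–441.

Huelsenbeck JP, Kirkpatrick M. 1996. Do phylogenetic methods produce trees with biased shapes? Evolution 50: 1418–1424.

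Huffman DA. 1952. A method for the construction of minimum-redundancy codes. Proc. IRE 40: 1098–1101.

Kolaczkowski B, Thornton JW. 2006. Is there a star tree paradox? Mol. Biol. Evol. 23: 1819–1823.

Kolaczkowski B, Thornton JW. 2009. Long-branch attraction bias and inconsistency in Bayesian phylogenetics. PLoS ONE 4: e7891.

Lewis PO, Holder MT, Holsinger KE. 2005. Polytomies and Bayesian phylogenetic inference. Syst. Biol. 54: 241–253.

Rosenberg NA. 2006. The mean and variance of the numbers of $r$-pronged nodes and $r$-caterpillars in Yule-generated genealogical trees. Ann. Comb. 10: 129–146.

Sackin MJ. 1972. "Good" and "bad" phenograms. Syst. Zool. 21: 225–226.

Steel M, Matsen FA. 2007. The Bayesian 'star paradox' persists for long finite sequences. Mol. Biol. Evol. 24: 1075–1079.

Steel M, McKenzie A. 2001. Properties of phylogenetic trees generated by Yule-type speciation models. Math. Biosci. 170: 91–112.

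Steel MA, Penny D. 1993. Distributions of tree comparison metrics: some new results. Syst. Biol. 42: 126–141.

Susko E. 2008. On the distributions of bootstrap support and posterior distributions for a star tree. Syst. Biol. 57: 602–612.

Susko E. 2015. Bayesian long branch attraction bias and corrections. Syst. Biol. 64: 243–255.

Yang Z. 2007. Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics. Mol. Biol. Evol. 24: 1639–1655.

Yang Z, Rannala B. 2005. Branch-length prior influences Bayesian posterior probability of phylogeny. Syst. Biol. 54: 455–470.

Yang Z, Zhu T. 2018. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proc. Natl. Acad. Sci. USA 115: 1854–1859.

## 3 Appendix: Proofs of Lemma 2.2, Claims (i), (ii) and Theorem 2.3

***Proof of Lemma 2.2.*** Some edge is large. Otherwise, directing each edge towards its larger side would give a vertex whose three branches each have at most $\ell\le m/4$ taxa, which is impossible.

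Every edge between two large edges is large, so the large edges form a subtree. Exactly $k+3$ other edges meet this subtree. They cut off sets of sizes $m_1,\dots,m_{k+3}\le\ell$, which partition the taxa.

The members of $\mathcal A$ within the $j$th set have total size equal to the sum of the leaf depths in a rooted binary tree with $m_j$ leaves. By Kraft's inequality this is at least $m_j\log_2m_j$. Summing over $j$ and using convexity proves the lemma. $\square$

***Notation for the claims.*** Write $\langle f,g\rangle=\sum_xf(x)g(x)$. Let $F_B$ be the operator that reverses the signs of the coordinates in $B$, and write $F_i=F_{\{i\}}$. Let $q_+$ and $p^+_\theta$ be the distributions conditional on root state $+1$. Under $q_+$ the coordinates are independent with mean $\omega$.

An edge of length $s$ above $B$ acts as $e^{s(F_B-1)}$, and these operators commute. Therefore $p_\theta=e^{D_\theta}q$ and $p^+_\theta=e^{D_\theta}q_+$, where
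$$D_\theta=(h-t)\sum_i(F_i-1)+\sum_As_A\Big[(F_A-1)-\sum_{i\in A}(F_i-1)\Big].\tag{3}$$

Put $r_i=(1-\omega x_i)/(1+\omega x_i)$. This lies in $[1/M,M]$, and under $q_+$ it has mean 1 and variance $v$. The functions $\chi_U=\prod_{i\in U}(r_i-1)$ are thus orthogonal in $L^2(q_+)$, with squared norms $v^{|U|}$. Moreover
$$r_B:=\frac{F_Bq_+}{q_+}=\prod_{i\in B}r_i=\sum_{U\subseteq B}\chi_U.\tag{4}$$

***Proof of Claim (i).*** We use the testing method for posterior concentration (see Ghosal, Ghosh and van der Vaart 2000), with explicit test functions.

*Step 1: the test functions.* Any two members of $\mathcal A$ are nested or disjoint. Each $A\in\mathcal A$ is divided by the tree into two parts $A'$ and $A''$. Define
$$\varphi_A=\frac{(r_{A'}-1)(r_{A''}-1)}{\sigma_A},\qquad\sigma_A^2=\big((1+v)^{|A'|}-1\big)\big((1+v)^{|A''|}-1\big)\ge c\,e^{2\beta|A|}.$$
The numerator is the sum of the $\chi_U$ over the sets $U\subseteq A$ that meet both parts. Different $A$ involve different $U$, so the $\varphi_A$ are orthonormal in $L^2(q_+)$. Also $|\varphi_A|\le M^\ell/v$. If $B$ is empty, a singleton or a member of $\mathcal A$, then (4) gives
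$$\langle\varphi_A,F_Bq_+\rangle=\sigma_A1_{\{A\subseteq B\}}.\tag{5}$$

The root state is not observed, so we estimate it by majority. Let $\hat x$ be whichever of $\pm x$ has positive sum, with ties decided by the first coordinate, and put $\hat\varphi_A(x)=\varphi_A(\hat x)$. By Hoeffding's inequality,
$$\hat x\ne x\text{ has probability at most }e^{-\omega^2m/8}\text{ under }F_Bq_+,\text{ whenever }|B|\le m/4.\tag{6}$$

Let $\mathcal F$ consist of three kinds of function.

(a) The products $x_ix_j$ for $i\ne j$.

(b) The functions $\frac12e^{\omega^2\ell/4}1_E$, where $E=\{(\sum_{i\in U}x_i)(\sum_{i\in U'}x_i)\le0\}$ and $U,U'$ are disjoint sets of size $\ell$. Hoeffding's inequality gives $q(E)\le2e^{-\omega^2\ell/2}$.

(c) For each tree, the functions $\sum_{A\in\mathcal A}a_A\hat\varphi_A$, where $(a_A)$ ranges over a $\frac12$-net of the unit sphere with at most $5^m$ points.

Then $|\mathcal F|\le e^{2m\log m}$. By (1) and (6), every $f\in\mathcal F$ satisfies
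$$\|f\|_\infty\le n^{1/20},\qquad\langle f^2,q\rangle\le2.$$

For a fixed tree $T$, define
$$\rho(\theta)=\max_{f\in\mathcal F}|\langle f,D_\theta q\rangle| .$$
This is a positively homogeneous function of $(h-t,(s_A))$ on the cone $\mathbb R\times[0,\infty)^{m-2}$.

*Step 2: a volume bound.* We show that, within this cone,
$$\operatorname{vol}\{\rho\le1\}\le C^mm^{-d/2}e^{-\beta N-\omega^2k\ell/8}.\tag{7}$$
Choose a clade $A_0$ immediately below the root. The other $m-3$ clades correspond bijectively to the internal edges of the unrooted tree. The coordinates are thus $h$, $s_{A_0}$, one length for each large edge, and one length $y_B$ for each $B\in\mathcal A$. Suppose that $\rho(\theta)\le1$.

Let $h_{ij}=h-\sum_{A\ni i,j}s_A$ be the height of the common ancestor of $i$ and $j$. Then $\langle x_ix_j,p_\theta\rangle=e^{-4h_{ij}}$, and so $\langle x_ix_j,D_\theta q\rangle=-4e^{-4t}(h_{ij}-t)$. Since $h$ is one of the $h_{ij}$, and each $s_A$ is a difference of two of them,
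$$\Delta(\theta)\le2m\max_{i\ne j}|h_{ij}-t|.\tag{8}$$
The functions (a) therefore give $\Delta(\theta)\le Cm$.

Next let the clade $A$ define a large edge, and choose $U\subseteq A$ and $U'\subseteq A^c$ in (b). Then $(F_Aq)(E)\ge\frac12$. In (3), the operators belonging to the other clades have nonnegative coefficients, and $F_iq\le Mq$. Hence
$$\langle1_E,D_\theta q\rangle\ge s_A/2-Cm\Delta(\theta)\,q(E).$$
The left side is at most $2e^{-\omega^2\ell/4}$, so $s_A\le Cm^2e^{-\omega^2\ell/4}$.

Finally, fix all coordinates other than $y=(y_B)$. The vector $(\langle\hat\varphi_A,D_\theta q\rangle)_{A\in\mathcal A}$ has the form $Gy+b$. By (c), its Euclidean norm is at most 2. To compute $G$, note that $F_Bq=F_{B^c}q$ and that $\hat\varphi_A(x)=\hat\varphi_A(-x)$. Equations (3), (5), (6) and (1) then give
$$G_{AB}=\sigma_A1_{\{A\subseteq B\}}+O\big(mM^\ell e^{-\omega^2m/8}\big)=\sigma_A1_{\{A\subseteq B\}}+O(e^{-cm}).$$
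The main term is a triangular matrix. Its inverse has entries of size at most $1/v$, because $y_A$ is the difference between $\sum_{B\supseteq A}y_B$ and the same sum for the parent of $A$. It follows that
$$|\det G|\ge\tfrac12\prod_{A\in\mathcal A}\sigma_A\ge C^{-m}e^{\beta N}.$$

The vector $y$ has dimension $j=d-k-2$, and a ball of radius 2 in this dimension has volume at most $C^mm^{-j/2}$. Multiplying the bounds for all coordinates gives
$$\operatorname{vol}\{\rho\le1\}\le C^mm^{-d/2}e^{-\beta N}\big(m^{5/2}e^{-\omega^2\ell/4}\big)^k.$$
The last condition in (1) turns this into (7).

*Step 3: the likelihood ratio.* Put $\eta=\sqrt{24m\lambda/n}$, and let $\mathcal E$ be the event that $|\langle f,\hat p-q\rangle|\le\eta$ for all $f\in\mathcal F$.

We use Bernstein's inequality in the following form. If $f$ has variance at most 3 and $u\|f\|_\infty\le1$, then its mean over $n$ independent sites deviates from its expectation by $u$ or more with probability at most $2e^{-nu^2/8}$. For sampled data this gives $\mathbb P(\mathcal E^c)\le2|\mathcal F|e^{-3m\log m}\le e^{-m}$. For ideal data $\mathcal E$ always holds.

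Let $g(\theta)=\mathbb E[1_{\mathcal E}R(T,\theta)]$. For sampled data, $g(\theta)$ is the probability of $\mathcal E$ when the sites are drawn from $p_\theta$. For ideal data, $g(\theta)=e^{-n\,d_{KL}(q,p_\theta)}$, where $d_{KL}$ is the Kullback–Leibler divergence. In both cases $g\le1$.

Suppose first that $\Delta(\theta)>n^{-2/5}$. By (8), some pair satisfies $|\langle x_ix_j,p_\theta-q\rangle|\ge cn^{-2/5}/m\ge2\eta$. Hoeffding's inequality (for sampled data) or Pinsker's inequality (for ideal data) gives
$$g(\theta)\le2e^{-cn^{1/5}/m^2}\le e^{-n^{1/10}}.$$
This region accounts for the second term in the claim.

Suppose now that $\Delta=\Delta(\theta)\le n^{-2/5}$. The operator norm of $D_\theta$ for $\|\cdot\|_1$ is at most $2m\Delta$, so
$$\|p_\theta-q\|_1\le4m\Delta,\qquad\|p_\theta-q-D_\theta q\|_1\le4m^2\Delta^2.$$
If $f$ attains the maximum in $\rho=\rho(\theta)$, it follows that
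$$|\langle f,p_\theta-q\rangle|\ge\rho-n^{-1/2},\qquad\langle f^2,p_\theta\rangle\le3,\qquad\rho\|f\|_\infty\le1.$$

Let $\rho\ge4\eta$. On $\mathcal E$ we then have $|\langle f,\hat p-p_\theta\rangle|\ge\rho/2$, so $g\le2e^{-n\rho^2/32}$ for sampled data. The same bound holds for ideal data, since
$$(3\rho/4)^2\le\langle f,p_\theta-q\rangle^2\le2\langle f^2,p_\theta+q\rangle\sum_x\big(\sqrt{p_\theta(x)}-\sqrt{q(x)}\big)^2\le10\,d_{KL}(q,p_\theta).$$
Thus $g\le1_{\{\rho\le4\eta\}}+2e^{-n\rho^2/32}$ throughout this region. By homogeneity, the integral of the right side over the cone is
$$\operatorname{vol}\{\rho\le1\}\Big((4\eta)^d+2\,\Gamma(\tfrac d2+1)(32/n)^{d/2}\Big)\le C^m(m\lambda/n)^{d/2}\operatorname{vol}\{\rho\le1\}.$$
The prior density in this region is at most $K^m\kappa$, so (7) completes the proof. $\square$

***Proof of Claim (ii).*** *Step 1: a family of balanced trees.* Consider the shape in which every group of $a\ge2$ taxa divides into groups of sizes $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$. At least $m!/2^m$ labelled trees have this shape. Its clades at depth $j$ have size $\lfloor m/2^j\rfloor$ or $\lceil m/2^j\rceil$. Put $\ell^*=\epsilon\log n$. We will use the following consequences.

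- A clade has at most $2/3$ of the size of its parent.
- At most $4m/a$ clades have size at least $a$, and hence $\sum_A\log|A|\le4m$.
- The clades of size at most $\ell^*$ lie at no more than $\log_2L+C$ depths, so their total size is at most $m\log_2L+Cm$.

For each such labelled tree, take the box of parameters given by $0<h-t<n^{-1/2}/m$ and $0<s_A<b_{|A|}$, where
$$b_a=\begin{cases}(\lambda/n)^{1/2}a^{-3}e^{-\beta a}&\text{if }a\le\ell^*,\\ 1/(nm^2)&\text{if }a>\ell^*.\end{cases}$$
In the second case $b_a\ge(\lambda/n)^{1/2}/n$. There are at most $4m/\ell^*$ such clades, and $n^{-4m/\ell^*}=e^{-4m/\epsilon}$. Each box therefore has volume at least $C^{-m}(\lambda/n)^{d/2}e^{-\beta m\log_2L}$, and it lies in $\{\Delta\le m^{-2}\}$. Let $\nu$ be the uniform distribution on the union of the boxes. It suffices to show that $\int R\,d\nu\ge e^{-Cm}$ with the stated probability.

Let $\bar\theta$ be obtained from $\theta$ by setting $s_A=0$ whenever $|A|>\ell^*$. These edges have total length at most $1/(nm)$, so they carry no substitution with probability at least $e^{-1/(nm)}$. Removing them changes each pendant length by at most $1/(nm)$, and hence each pendant transition probability by a factor of at most $e^{C/(nm)}$. Thus $p_\theta\ge e^{-C/n}p_{\bar\theta}$, and $R(T,\theta)\ge e^{-C}R(T,\bar\theta)$. We may therefore replace $\theta$ by $\bar\theta$ throughout. We keep the names $\theta$ and $\nu$, and we put $H=\int R\,d\nu$.

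*Step 2: linearization.* Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(q_+)$. Put
$$Y^+=p_\theta^+/q_+-1,\qquad V=D_\theta q_+/q_+.$$
For the norm $\max_x|g(x)/q_+(x)|$ on functions $g$, the operator $F_B$ has norm at most $M^{|B|}$. So $D_\theta$ has norm at most $Cm^2M^{\ell^*}(\lambda/n)^{1/2}\le n^{-9/20}$. Consequently
$$|V|\le n^{-9/20},\qquad|Y^+-V|\le n^{-9/10}.\tag{9}$$

By (3) and (4), we have the orthogonal decomposition
$$V=(h-t)\sum_i\chi_{\{i\}}+\sum_AV_A,\qquad V_A=\Big(\sum_{B\supseteq A}s_B\Big)\sum_U\chi_U,$$
where the last sum is over the sets $U$ with $|U|\ge2$ whose smallest containing clade is $A$. The coefficient in $V_A$ vanishes if $|A|>\ell^*$. Otherwise it is at most $b_{|A|}\sum_{j\ge0}(2/3)^{3j}\le2b_{|A|}$. Hence
$$n\|V_A\|_2^2\le4\lambda|A|^{-6}\le\lambda/16,\qquad n\Big\|(h-t)\sum_i\chi_{\{i\}}\Big\|_2^2\le v/m.\tag{10}$$
In particular, $n\|V\|_2^2$ and $n\|Y^+\|_2^2$ are at most $Cm\lambda$.

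The function $Y=p_\theta/q-1$ is the conditional expectation of $Y^+$ under $q_+$, given $x$ up to sign. Therefore
$$|Y|\le\tfrac12,\qquad\langle Y,q\rangle=0,\qquad n\langle Y^2,q\rangle\le Cm\lambda.\tag{11}$$
For ideal data, the inequality $\log(1+Y)\ge Y-Y^2$ now gives $R\ge e^{-Cm}$, as required.

For sampled data this argument would lose a factor $\log m$ in the exponent. We avoid the loss by averaging over the labellings. We combine a second moment bound with concentration, a device used by Frieze (1990) for random graphs.

*Step 3: the second moment.* Let $H^+$ be the analogue of $H$ when the root state of every site is known. Then $H$ is a conditional expectation of $H^+$. So $\mathbb EH=1$ and, by (9),
$$\mathbb EH^2\le\iint\big(1+(Y^+,Y^{+\prime})\big)^n\,d\nu\,d\nu'\le2\iint e^{n(V,V')}\,d\nu\,d\nu',$$
where primes refer to an independent copy $(T',\theta')$.

Let $a_0=m^{1/8}$, and let $V_0$ be the sum of the $V_A$ with $|A|\le a_0$. By (10), $n\|V-V_0\|_2^2\le Cm^{1/8}\log m$. The Cauchy–Schwarz inequality gives
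$$n(V,V')\le n(V_0,V_0')+Cm^{9/16}\log m.$$

Call the maximal clades of size at most $a_0$ *blocks*. They partition the taxa. If $\chi_U$ occurs in both $V_0$ and $V_0'$, then $U$ lies in the intersection $J$ of a block of $T$ with a block of $T'$. In either tree, the subsets of $J$ with at least two elements have only $|J|-1$ different smallest containing clades. By (10) and Cauchy–Schwarz, they contribute at most $(|J|-1)\lambda/16$ to $n(V_0,V_0')$. Thus
$$e^{n(V_0,V_0')}\le m^{Q/16},\qquad Q=\sum_{J\neq\emptyset}(|J|-1).$$

Fix $T$, and generate $T'$ by placing the taxa one at a time on uniformly chosen vacant leaves. Then $Q$ counts the taxa that enter a block of $T'$ which already contains a member of their own block of $T$. When $j$ leaves are vacant, this has conditional probability at most $a_0^2/j$. So
$$\mathbb E\,m^{Q/16}\le\prod_{j=1}^m\big(1+m^{5/16}/j\big)\le e^{m^{5/16}(1+\log m)}.$$
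Altogether $\mathbb EH^2\le e^{m^{2/3}}$ for large $m$. The Paley–Zygmund inequality gives
$$\mathbb P(H\ge\tfrac12)\ge\tfrac14e^{-m^{2/3}}.\tag{12}$$

*Step 4: concentration.* Let $H_j$ be defined like $H$, but with the $j$th site $x^{(j)}$ omitted. Then
$$\log H-\log H_j=\zeta_j:=\log\big(1+\bar Y(x^{(j)})\big),$$
where $\bar Y$ is an average of the functions $Y$, with weights that depend only on the other sites. By (11), $|\zeta_j|\le1$, and the conditional mean of $\zeta_j^2$ given the other sites is at most $Cm\lambda/n$.

Reveal the sites in order. Since $H_j$ does not depend on site $j$, the $j$th increment of the Doob martingale of $\log H$ equals the $j$th increment for $\zeta_j$. The increments are thus bounded by 2, and their conditional variances sum to at most $\sigma^2=Cm\log m$. For such a martingale, Freedman's (1975) inequality bounds the probability of a deviation of at least $u$ by $2\exp(-u^2/(2\sigma^2+4u/3))$. Hence
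$$\mathbb P\big(|\log H-\mathbb E\log H|\ge m\big)\le2e^{-cm/\log m}.$$
For large $m$ this is smaller than the bound in (12), which forces $\mathbb E\log H\ge-m-\log2$. Therefore $H\ge\frac12e^{-2m}$, except with probability $2e^{-cm/\log m}$. $\square$

***Proof of Theorem 2.3.*** Identify a site pattern with a set $B$ of taxa, up to complement, and regard $q$ and $\hat p$ as distributions on patterns. Put $\mu(B)=\min(w(B),w(B^c))$. As $\tau\to0$, we have $q(\emptyset)\to1$, and $q(B)$ has order $\tau^{\mu(B)}$. The function $\mu$ is positive on nontrivial patterns, and $\mu(B)\le\mu(A)+\mu(A\triangle B)$.

Consider an edge, internal or pendant, with split $A|A^c$. At the star, the derivative of the probability of $B$ with respect to its length is $q(A\triangle B)-q(B)$. Define a vector $u_A$ by
$$u_A(B)=\sqrt{q(A)/q(B)}\,\big(q(A\triangle B)-q(B)\big).$$
As $\tau\to0$, we have $u_A(A)\to1$. For any other pattern $B$,
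$$u_A(B)=O\big(\tau^{\mu(A\triangle B)/2}+\tau^{\mu(A)/2}\big)\to0.$$
So for small $\tau$, the vectors $u_A$ belonging to the edges of a tree are nearly orthonormal.

Put $\xi=\sqrt n\,(\hat p-q)/\sqrt q$. This is zero for ideal data, and $\mathbb E\|\xi\|^2\le2^{m-1}$ for sampled data. With probability at least $1-\delta$, we thus have $\|\xi\|\le C_2$, where $C_2$ does not depend on $\tau$ or $n$. Restrict to such data, fix $\tau$, and let $n\to\infty$.

Let $\theta^0$ be the edge length vector of the star, viewed as a boundary point for $T$, and substitute $\theta_A=\theta_A^0+y_A\sqrt{q(A)/n}$. Taylor expansion gives
$$\log R=\Big\langle\xi,\sum_Ay_Au_A\Big\rangle-\tfrac12\Big\|\sum_Ay_Au_A\Big\|^2+o(1),$$
uniformly for bounded $y$.

To integrate this, we need a dominating bound, whose constants may depend on $\tau$. On any bounded interval $[-1,C]$ we have $\log(1+z)\le z-cz^2$, and $\hat p\ge q/2$ for large $n$. Hence
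$$\log R\le C\sqrt n\,\|p_\theta-q\|-cn\|p_\theta-q\|^2.$$
The edge lengths of $T$ are linear functions of the distances $-\frac12\log\langle x_ix_j,p_\theta\rangle$ between leaves. So $\|p_\theta-q\|$ lies between constant multiples of $\min(1,\|\theta-\theta^0\|)$. This gives an integrable Gaussian bound in $y$ when $\|\theta-\theta^0\|\le1$, and $R\le e^{-cn}$ elsewhere. Therefore
$$n^{(2m-3)/2}\,W(T)=\pi(T,\theta^0)\prod_A\sqrt{q(A)}\ \int e^{\langle\xi,\sum y_Au_A\rangle-\frac12\|\sum y_Au_A\|^2}\,dy+o(1),$$
where $y_A\ge0$ for internal edges and $y_A\in\mathbb R$ for pendant edges.

For small $\tau$, both the integral and $\pi(T,\theta^0)$ lie between positive constants that do not depend on $\tau$ or $\xi$. The pendant factors in the product are the same for all trees. So for all large $n$, the ratio $W(T)/W(T')$ is at most $C_3\,\tau^{(S^w(T)-S^w(T'))/2}$, with $C_3$ independent of $\tau$. There are finitely many trees, so taking $\tau$ small proves the theorem. $\square$
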